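# Adaptive varying-coefficient linear quantile model on an unknown response scale: three minimax rates for the index

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the index of the adaptive varying-coefficient linear quantile model can still be estimated at the root-$n$ rate when the model holds only after an unknown increasing transformation of the response. We assume that the covariates have fixed dimension and a density bounded below on a bounded convex set, that the unknown functions and the joint density at the quantile are sufficiently smooth, and that the information for the index is nonsingular when the scale is known. We find all quantile surfaces that have more than one index. Near any other smooth surface the local minimax rate is $n^{-1/2}$, $n^{-1/6}$ or $n^{-1/10}$, apart from one explicit family near which uniformly consistent estimation is impossible. The cases are described in closed form, and one estimator attains all three rates. The slow rates occur only near special surfaces, but a single unknown scale parameter produces them. Around the log-quantile surface $x_2/x_1+1/x_1^2$, an unknown Box–Cox exponent changes the rate from $n^{-1/2}$ to $n^{-1/10}$, even if the model holds at all quantile levels with a common index and exponent.

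**Keywords** Box–Cox transformation · Identifiability · Local minimax rate · Singular information · Unknown link

## 1 Introduction

Varying-coefficient models, developed by Hastie and Tibshirani (1993) and Chen and Tsay (1993), let the coefficients of a linear regression change with a scalar variable. Xia and Li (1999) and Fan et al. (2003) took that variable to be an unknown linear combination of the covariates. Fan et al. (2003) showed that this index is unique unless the regression function is a product of two linear forms plus an affine function, and Lu et al. (2007) proved root-$n$ consistency in mean regression. For the identification of related index models, see Lin and Kulasekera (2007) and Yuan (2011).

The quantile version, due to Zhao et al. (2018), specifies the conditional $\tau$th quantile of $Y$ given $\mathbf X=\mathbf x\in R^p$ as

$$m(\mathbf x)=g_0(\mathbf x^{\mathrm T}\boldsymbol\beta)+\sum_{j=1}^p g_j(\mathbf x^{\mathrm T}\boldsymbol\beta)x_j. \tag{1}$$

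They obtained a root-$n$ asymptotically normal estimator of $\boldsymbol\beta$ from profiled estimating equations. Li and Lv (2018) studied a related quantile model with many covariates. In these works the scale of the response is given. In practice it is chosen by the analyst: Zhao et al. (2018) fit their forest fire data on a logarithmic scale. Since quantiles commute with increasing maps, leaving this choice open amounts to specifying the conditional quantile as

$$q(\mathbf x)=G\{m(\mathbf x)\}, \tag{2}$$

with $m$ as in (1) and an unknown increasing link $G$.

Earlier work suggests that an unknown scale should not affect rates. A single-index quantile model (Wu et al. 2010; Kong and Xia 2012) simply absorbs $G$. Estimating the exponent of Box and Cox (1964) can inflate variances (Bickel and Doksum 1981), but root-$n$ estimators exist for linear quantile models (Mu and He 2007) and for semiparametric transformation models with independent errors (Linton et al. 2008). Horowitz and Mammen (2007) obtained one-dimensional rates for additive models with an unknown link. Zhang et al. (2015) treated an unknown link when the coefficients vary with an observed variable. We know of no identification theorem or lower bound for the index in (2).

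Here we determine how far the root-$n$ rate of Zhao et al. (2018) extends to (2). We work with smooth functions and a smooth positive density on a bounded convex set, and we keep their nonsingularity condition at the true index. Theorem 1 lists the surfaces with more than one index. To every other surface we attach an explicit number $\kappa\in\{1,3,5,\infty\}$, and Theorems 2 and 3 show that the local minimax rate is $n^{-1/(2\kappa)}$, where $\kappa=\infty$ means that no estimator is locally uniformly consistent. At all these surfaces the rate is $n^{-1/2}$ when the scale is known, so the whole loss is due to the scale. Within the Box–Cox family, the loss occurs at the logarithm and at no other exponent.

Slow rates under singular information are familiar in parametric problems (Rotnitzky et al. 2000), and Hallin and Ley (2014) found a finite hierarchy of them in skew-symmetric families. The closest precedent in method is Heinrich and Kahn (2018), whose local minimax rates for finite mixtures begin with the same three exponents. We borrow their plan of moving both hypotheses in the lower bound, and of combining a minimum distance estimator with an inequality proved by compactness. The cancellations here come from a nonlinear differential equation, and the hierarchy stops at $n^{-1/10}$ although the nuisance parameter is infinite-dimensional.

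Section 2 derives the identification equations and states the results. Section 3 works through examples, and Sect. 4 discusses limitations. The proofs are collected in the Appendix.

## 2 Methods

### 2.1 Derivation of identification equations

Let $\Omega\subset R^p$, $p\ge2$, be bounded, open and convex. For a unit vector $\boldsymbol\beta$, write $u=\mathbf x^{\mathrm T}\boldsymbol\beta$, let $I_{\boldsymbol\beta}$ be the range of $u$ on $\Omega$, and let $\mathcal M_{\boldsymbol\beta}$ be the space of functions (1) on $\Omega$. The $g_j$ are not unique, but each $m\in\mathcal M_{\boldsymbol\beta}$ has a unique representation

$$m(\mathbf x)=a(u)+\mathbf b(u)^{\mathrm T}\mathbf x,\qquad \mathbf b(u)\perp\boldsymbol\beta. \tag{3}$$

We call $\mathbf b$ the slope function. It is the projection of $\nabla m$ on $\boldsymbol\beta^\perp$. Taking differences of $m$ along $\boldsymbol\beta^\perp$ shows that $a$ and $\mathbf b$ are locally as smooth as $m$.

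Tilting $\boldsymbol\beta$ towards a nonzero $\mathbf v\perp\boldsymbol\beta$ changes $m$ to first order by $(\mathbf v^{\mathrm T}\mathbf x)\{a'(u)+\mathbf b'(u)^{\mathrm T}\mathbf x\}$. This lies in $\mathcal M_{\boldsymbol\beta}$ exactly when $\mathbf b'\equiv\mathbf 0$. For a positive design density, the matrix in assumption (A5) of Zhao et al. (2018) is therefore nonsingular at the true index if and only if $\mathbf b$ is not constant.

Two specifications $G(m)$ and $\tilde G(\tilde m)$ agree when $\tilde m=\Lambda(m)$, where $\Lambda=\tilde G^{-1}\circ G$. Put $h=\Lambda''/\Lambda'$. Since $\Omega$ is convex, a smooth function belongs to $\mathcal M_{\tilde{\boldsymbol\beta}}$ exactly when its second derivatives along $\tilde{\boldsymbol\beta}^\perp$ vanish. Hence $\Lambda(m)\in\mathcal M_{\tilde{\boldsymbol\beta}}$ if and only if

$$\partial_\xi\partial_\zeta m+h(m)\,\partial_\xi m\,\partial_\zeta m=0\quad\text{for all directions }\xi,\zeta\perp\tilde{\boldsymbol\beta}. \tag{4}$$

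**Theorem 1** *Let $m\in\mathcal M_{\boldsymbol\beta}$ be three times continuously differentiable, with bounded gradient and nonconstant slope function. Let $\tilde{\boldsymbol\beta}\ne\pm\boldsymbol\beta$ be a unit vector. There is a $\Lambda\in C^3(R)$ with $\Lambda'>0$ and $\Lambda(m)\in\mathcal M_{\tilde{\boldsymbol\beta}}$ if and only if one of the following holds, for an affine function $\ell$ whose gradient is a nonzero multiple of $\tilde{\boldsymbol\beta}$:*

(i) *$m-u\ell$ is affine;*

(ii) *$m=c+\ell\,|u-u_0|^\gamma$, where $\gamma\notin\{0,1\}$, $u_0\notin\overline{I_{\boldsymbol\beta}}$, and $\ell$ has no zero in $\overline\Omega$;*

(iii) *$m=c+\ell\,e^{\gamma u}$, where $\gamma\ne0$ and $\ell$ has no zero in $\overline\Omega$.*

We call $m$ *ambiguous* if this happens for some $\tilde{\boldsymbol\beta}$. Case (i) is the exception of Fan et al. (2003). Cases (ii) and (iii) are created by the unknown scale. Powers and exponentials are the usual solutions of functional equations of this kind (Aczél 1966).

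Rates depend on how nearly (4) can hold when $\tilde{\boldsymbol\beta}$ is close to $\boldsymbol\beta$. Consider two linear coordinates $(u,w)$ and a surface $m=\{w-A(u)\}/B(u)$. The competing index $u-\epsilon w$, for small $\epsilon>0$, is constant along $\partial_\xi=\partial_w+\epsilon\partial_u$. Define

$$\sigma=\frac{\epsilon B}{1-\epsilon A'},\qquad \mu=\frac{\epsilon B'}{1-\epsilon A'},\qquad \nu=\sigma'-\mu=\frac{\epsilon^2BA''}{(1-\epsilon A')^2}. \tag{5}$$

Now use $u$ and $t=m$ as coordinates. Then $\partial_\xi m=\epsilon(1-\mu t)/\sigma$ and $\partial_\xi=\epsilon\partial_u+(\partial_\xi m)\partial_t$. Computing $N=\partial_\xi(1/\partial_\xi m)$ gives

$$\partial_\xi^2m+h(m)(\partial_\xi m)^2=(\partial_\xi m)^2\{h(t)-N(u,t)\},\qquad N=\frac{\mu+\sigma'}{1-\mu t}+\frac{\sigma\mu't}{(1-\mu t)^2}. \tag{6}$$

The function $h$ can cancel $N$ only to the extent that $N$ is free of $u$. Differentiating at fixed $t$,

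$$\begin{gathered}(1-\mu t)^3\,\partial_uN=R_0(1-\mu t)^2+R_1t(1-\mu t)+R_2t^2,\\ R_0=2\mu'+\nu',\qquad R_1=\sigma\mu''+(\mu+2\sigma')\mu',\qquad R_2=2\sigma(\mu')^2.\end{gathered} \tag{7}$$

We shall see that $R_0$, $R_1$ and $R_2$ give obstructions of orders $\epsilon$, $\epsilon^3$ and $\epsilon^5$. The first disappears when

$$m(\mathbf x)=a(u)+\frac{\mathbf v^{\mathrm T}\mathbf x}{r},\qquad r=u-u_0, \tag{8}$$

for some nonzero $\mathbf v\perp\boldsymbol\beta$ and $u_0\notin\overline{I_{\boldsymbol\beta}}$. The second disappears when, in addition,

$$a(u)=c_0+\frac{c_1}{r}+c_2\log|r|+\frac{c_3}{r^2}. \tag{9}$$

For a surface with nonconstant slope function we accordingly define

$$\kappa=\begin{cases}1&\text{if (8) fails},\\ 3&\text{if (8) holds and (9) fails},\\ 5&\text{if (8) and (9) hold with }c_3\ne0,\\ \infty&\text{if (8) and (9) hold with }c_3=0.\end{cases}$$

An ambiguous surface of the form (8) must fall under case (ii) with $\gamma=-1$, and then $a=c_0+c_1/r$. Surfaces with $\kappa=3$ or $5$ are thus never ambiguous.

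### 2.2 Estimation and asymptotics

We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=q_\theta(\mathbf X)+e,\qquad P(e\le0\mid\mathbf X)=\tau,\qquad \theta=(\boldsymbol\beta,m,G),\quad q_\theta=G\circ m.$$

The loss is $d(\boldsymbol\beta,\tilde{\boldsymbol\beta})=\min(\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|,\|\boldsymbol\beta+\tilde{\boldsymbol\beta}\|)$. For an integer $j$, let $\|\phi\|_j$ be the largest essential supremum of the derivatives of $\phi$ of order at most $j$. Fix $s=\lfloor p/2\rfloor+1$, an integer $\alpha\ge p+9$, and constants $M,M_1>1$. Three conditions are used.

(C1) The parameter space $\Theta$ consists of all $\theta$ with $\|\boldsymbol\beta\|=1$, $m\in\mathcal M_{\boldsymbol\beta}$ and $\|m\|_\alpha\le M$, whose link $G:R\to R$ satisfies $|G(0)|\le M$, $G'\ge1/M$ and $\|G'\|_{\alpha-1}\le M$.

(C2) The density $f$ of $(\mathbf X,e)$ on $\Omega\times R$ satisfies $f(\mathbf x,0)\ge1/M_1$, $\|f(\cdot,0)\|_s\le M_1$ and $|f(\mathbf x,t)-f(\mathbf x,0)|\le M_1|t|$. The class of such densities that obey the quantile restriction is $\mathcal F$.

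(C3) The point $\theta_0=(\boldsymbol\beta_0,m_0,G_0)\in\Theta$ has a nonconstant slope function.

The smoothness in (C1) and (C2) is needed only for the upper bounds, and $f$ is unknown to the estimator. Condition (C3) is the nonsingularity condition of Sect. 2.1. For the lower bounds we use the density $f_0$ under which $\mathbf X$ is uniform and $e$ is an independent normal variable with variance one and $\tau$th quantile zero. We take $M_1$ large enough that $f_0\in\mathcal F$. From now on $\kappa$ refers to $(\boldsymbol\beta_0,m_0)$, and

$$U_\delta=\{\theta\in\Theta:\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\delta,\ \|m-m_0\|_\infty\le\delta\}.$$

Let $\Theta^*\subset\Theta$ be the set of parameters that the analyst entertains. Choose a finite subset $\Theta_n^*$ whose quantile surfaces approximate those of $\Theta^*$ uniformly to within $n^{-1/2}$. With $\psi_\tau(y)=\tau-I\{y\le0\}$, let $\widehat\theta=(\widehat{\boldsymbol\beta},\widehat m,\widehat G)$ minimize

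$$S_n(\theta)=\sup_{\|\phi\|_s\le1}\Big|\frac1n\sum_{i=1}^n\phi(\mathbf X_i)\,\psi_\tau\{Y_i-q_\theta(\mathbf X_i)\}\Big| \tag{10}$$

over $\Theta_n^*$. Like the estimator of Domínguez and Lobato (2004), it uses a continuum of estimating equations. It requires no knowledge of $\theta_0$ or $\kappa$.

To describe Box–Cox scales, put $L_\lambda(t)=\lambda^{-1}\log(1+\lambda t)$ and $L_0(t)=t$. If $Y=\log Y^*$, the link $L_\lambda$ says that (1) holds for $\{(Y^*)^\lambda-1\}/\lambda$. Let $\Theta_{\rm BC}$ be the set of $\theta\in\Theta$ with $G=L_\lambda$ on $m(\Omega)$ for some $|\lambda|\le M$. Direct differentiation shows that

$$\Lambda=L_{\tilde\lambda}^{-1}\circ L_\lambda\quad\text{has}\quad h(t)=\frac{\tilde\lambda-\lambda}{1+\lambda t}. \tag{11}$$

The lower bound comes first. Its infimum is over all estimators.

**Theorem 2** *Assume* (C1) *and* (C3)*. Suppose that $\theta_0$ satisfies* (C1) *with a constant smaller than $M$, that $G_0$ is infinitely differentiable, and that the functions $a,\mathbf b$ of $m_0$ are infinitely differentiable on a neighborhood of $\overline{I_{\boldsymbol\beta_0}}$. Then for every $\delta>0$,*

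$$\liminf_{n\to\infty}\ n^{1/(2\kappa)}\inf_{\check{\boldsymbol\beta}}\sup_{\theta\in U_\delta}E_{\theta,f_0}\,d(\check{\boldsymbol\beta},\boldsymbol\beta)>0, \tag{12}$$

*where $1/(2\kappa)=0$ if $\kappa=\infty$. This remains true if the links are restricted to equal $G_0\circ L_\lambda$ on $m(\Omega)$, with $|\lambda|\le\delta$. For $\kappa\ge3$ the same bound then holds for estimating $\lambda$ under absolute loss. If the link is fixed at $G_0$,* (12) *holds with $n^{1/2}$ in place of $n^{1/(2\kappa)}$.*

**Theorem 3** *Assume* (C1)–(C3)*, and suppose that $m_0$ is not ambiguous. There are $\delta,C>0$ with the following properties.*

(a) *If $\kappa<\infty$, then for every $\Theta^*\subset\Theta$, including $\Theta$ itself,*

$$\sup_{\theta\in U_\delta\cap\Theta^*}\ \sup_{f\in\mathcal F}E_{\theta,f}\,d(\widehat{\boldsymbol\beta},\boldsymbol\beta)\le Cn^{-1/(2\kappa)}. \tag{13}$$

(b) *For any $\kappa$, the left side of* (13) *is at most $Cn^{-1/2}$ if all members of $\Theta^*$ have the same link.*

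(c) *For any $\kappa$, it is at most $Cn^{-1/2}$ if $\Theta^*=\Theta_{\rm BC}$ and the supremum is restricted to true exponents with $|\lambda|\ge1/M$.*

Under the conditions of both theorems, the root-$n$ rate survives an unknown scale exactly when $\kappa=1$. Part (a) also shows that the index is identified throughout $U_\delta$ when $\kappa=3$ or $5$. The slow rates are therefore not caused by unidentified parameters nearby.

## 3 Examples

### 3.1 Two scales with orthogonal indices

Let $\Omega=(1,2)^p$, and let a positive response have conditional quantile $x_2e^{x_1}$. This is of the form (1) with index $x_1$. The logarithm of the response has conditional quantile $\log x_2+x_1$, which is of the form (1) with index $x_2$. Both specifications are correct, and by the theorem of Fan et al. (2003) each index is unique on its own scale. This is case (iii) of Theorem 1.

### 3.2 A regular design

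In the simulation model of Zhao et al. (2018), $\beta_3=0$ and the third component of $\mathbf b(u)$ is $2\sin(\pi u)$. This component changes sign and is not affine, which rules out (8) and all three cases of Theorem 1. Hence $\kappa=1$, and the index can be estimated at the root-$n$ rate without knowing the scale.

### 3.3 The logarithmic scale

Let $\Omega=(1,2)^p$, $\boldsymbol\beta_0=(1,0,\dots,0)^{\mathrm T}$, $Y=\log Y^*$ and $G_0(t)=t$. Take $M$ large and $\delta$ small.

**Corollary 1** *Under* (C1) *and* (C2)*, the minimax risk for the index over $U_\delta$ has the following exact orders.*

| $m_0(\mathbf x)$ | $\kappa$ | Scale known | Box–Cox exponent unknown | Link unknown |
|---|---|---|---|---|
| $x_2/x_1^2+x_1$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $x_2/x_1+x_1$ | $3$ | $n^{-1/2}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $x_2/x_1+1/x_1^2$ | $5$ | $n^{-1/2}$ | $n^{-1/10}$ | $n^{-1/10}$ |
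| $x_2/x_1+\log x_1$ | $\infty$ | $n^{-1/2}$ | $1$ | $1$ |

*The Box–Cox column is unchanged if* (1) *is also required to hold at every quantile level, with the same index and exponent.*

None of the four surfaces is ambiguous, so the table follows from Theorems 2 and 3. For the last statement, take $\theta\in\Theta_{\rm BC}$ and $f=f_0$. Every conditional quantile of $Y^*$ equals $k\exp(q_\theta)$ for a constant $k>0$. Its Box–Cox transform is $k^\lambda m+(k^\lambda-1)/\lambda$, which belongs to $\mathcal M_{\boldsymbol\beta}$. The distributions used in the lower bound thus already meet the added requirement.

## 4 Discussion

We have found the local minimax rate of the index on an unknown response scale, at all smooth surfaces that have a unique index and are nonsingular on their own scale. Zhao et al. (2018) raised the possibility of borrowing information across quantile levels. Corollary 1 shows that a common index and exponent across levels do not remove the loss.

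Our rates are locally uniform, and we make no claim about limit distributions or about the best rate at a single parameter value. The lower bounds allow the errors to be heteroscedastic on the transformed scale, as the quantile model does. They do not cover transformation models in which those errors must be independent of $\mathbf X$.

The estimator (10) serves to establish attainability and is not a practical algorithm. We have not tried to minimize the smoothness in Theorem 3, which is greater than that assumed by Zhao et al. (2018). Surfaces with a constant slope function are not treated.

## Appendix: Technical proofs

Constants $c,C>0$ may change from one occurrence to the next. They do not depend on $n$, $\epsilon$ or the position in a sequence.

**Proof of Theorem 1** In case (i), take $\Lambda$ to be the identity. In cases (ii) and (iii), $m-c$ is bounded away from zero. On the range of $m$ take $\Lambda(t)=\pm|t-c|^{1/\gamma}$ or $\pm\log|t-c|$, with the sign that makes it increasing, and extend it to $R$. Then $\Lambda(m)$ is $\pm|\ell|^{1/\gamma}|u-u_0|$ or $\pm(\log|\ell|+\gamma u)$, and both lie in $\mathcal M_{\tilde{\boldsymbol\beta}}$.

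Conversely, use the coordinates $u$, $y=\mathbf x^{\mathrm T}\tilde{\boldsymbol\beta}$, and $z_3,\dots,z_p$ on the orthogonal complement of the two indices. Write $m=g(u)+\varphi(u)y+\sum_{i\ge3}b_i(u)z_i$. By (4),

$$m_{uu}+h(m)m_u^2=0,\qquad b_i'+h(m)m_ub_i=0,\qquad h(m)b_i^2=0. \tag{14}$$

The last two equations make each $b_i$ constant, so $\varphi$ is not constant. If some $b_i\ne0$, then $h(m)=0$ and $m_{uu}=0$, which gives (i). Assume from now on that all $b_i$ vanish.

Differentiating the first equation in (14) with respect to $u$ and $y$ shows that

$$m_y(m_{uuu}m_u-2m_{uu}^2)=m_u(m_{uuy}m_u-2m_{uu}m_{uy}), \tag{15}$$

since both sides equal $-h'(m)m_u^4m_y$. For fixed $u$ this is an identity between polynomials in $y$, so it holds for all real $y$.

Let $J$ be a component of $\{\varphi'\ne0\}$. For $u\in J$, put $y=-g'/\varphi'$ in (15) to get $\varphi\,(g''-g'\varphi''/\varphi')^2=0$. As $\varphi$ has at most one zero in $J$, the ratio $g'/\varphi'$ is constant. Thus $m=c+(y-y_0)\varphi(u)$ for $u\in J$. Comparing the coefficients of $y^2$ in (15) shows that $\omega=\varphi\varphi''/(\varphi')^2$ is constant on $J$.

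If $\omega=0$, then $\varphi$ is affine on $J$. Otherwise (14) and continuity give $h(m)(y-y_0)\varphi(u)=-\omega$ at all points of $\Omega$ with $u\in J$. The three factors are bounded, so each is bounded away from zero. Since $(\varphi/\varphi')'=1-\omega$, the function $\varphi$ is a multiple of $e^{\gamma u}$ when $\omega=1$. When $\omega\ne1$ it is a multiple of $|u-u_0|^{1/(1-\omega)}$, and the bounds on $\varphi$ force $u_0\notin\overline J$.

In every case $|\varphi'|$ is bounded below on $J$. Hence $J$ has no endpoint in $I_{\boldsymbol\beta}$, and $J=I_{\boldsymbol\beta}$. The three cases give (i), (iii) and (ii). □

**Proof of Theorem 2** For small $\epsilon>0$ we construct $\theta,\tilde\theta\in U_\delta$ with

$$d(\boldsymbol\beta,\tilde{\boldsymbol\beta})\ge c\epsilon,\qquad \|q_\theta-q_{\tilde\theta}\|_\infty\le C\epsilon^\kappa, \tag{16}$$

where $\epsilon^\infty=0$.

*Step 1* Let $O$ be the rotation by the angle $\epsilon$ in a plane containing $\boldsymbol\beta_0$. The pair $\theta_0$ and $(O^{\mathrm T}\boldsymbol\beta_0,m_0\circ O,G_0)$ satisfies (16) with exponent one. This covers $\kappa=1$ and the case of a fixed link.

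*Step 2* Let $\kappa\ge3$. With $\mathbf v$ and $r$ as in (8), put $w=\mathbf v^{\mathrm T}\mathbf x$ and $A_0=-ra$, so that $m_0=(w-A_0)/r$. Fix a compact interval $J$ that contains $\overline{I_{\boldsymbol\beta_0}}$ in its interior, on which $A_0$ is smooth and $r\ne0$. We find functions $A,B$ on $J$, jointly smooth in $(u,\epsilon)$ and equal to $A_0,r$ at $\epsilon=0$, such that

$$N(u,t)=\frac{\tilde\lambda-\lambda}{1+\lambda t}+O(\epsilon^\kappa) \tag{17}$$

uniformly for $u\in J$ and bounded $t$. Here $\tilde\lambda=\epsilon$ and $\lambda=-\epsilon+O(\epsilon^2)$.

If $\kappa=3$, take $A=A_0$, $B=r-\epsilon(rA_0)'/2$ and $\lambda=-\epsilon$. By (5),

$$\mu=\epsilon-\tfrac12\epsilon^2rA_0''+O(\epsilon^3),\qquad \nu=\epsilon^2rA_0''+O(\epsilon^3),$$

and these expansions may be differentiated in $u$. Hence $\mu+\sigma'=2\mu+\nu=2\epsilon+O(\epsilon^3)$ and $\sigma\mu'=O(\epsilon^3)$. Now (6) gives (17).

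If $\kappa\in\{5,\infty\}$, use (9) to define $a$ on all of $J$, and consider the system

$$S'=1-\epsilon V,\qquad V'=-\frac{(2+\epsilon c_2)V}{S},\qquad A''=-\frac{(1-\epsilon A')(c_2+2V)}{S}. \tag{18}$$

At $\epsilon=0$ it is solved by $S=r$, $V=c_3/r^2$ and $A=A_0$. Keep the values of $S,V,A,A'$ at one point of $J$ as initial conditions. Because $r\ne0$ on $J$, the solution exists on $J$ for small $\epsilon$ and is smooth in $(u,\epsilon)$.

Set $B=S(1-\epsilon A')$ and $\lambda=-\epsilon(1+\epsilon c_2)$. By (18), $B'=(1-\epsilon A')(1+\epsilon c_2+\epsilon V)$. Therefore

$$\sigma=\epsilon S,\qquad \mu=-\lambda+\epsilon^2V,\qquad \mu+\sigma'=\tilde\lambda-\lambda,\qquad \sigma\mu'=-(\tilde\lambda-\lambda)\epsilon^2V.$$

Substitution in (6) gives the exact identity

$$N-\frac{\tilde\lambda-\lambda}{1+\lambda t}=-\frac{\epsilon^5(2+\epsilon c_2)V^2t^2}{(1-\mu t)^2(1+\lambda t)}.$$

This proves (17) for $\kappa=5$. If $c_3=0$, then $V\equiv0$ and the remainder vanishes.

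*Step 3* Put $m=(w-A)/B$, $\Lambda=L_{\tilde\lambda}^{-1}\circ L_\lambda$ and $F=\Lambda(m)$. By (6), (11) and (17), $\partial_\xi^2F=O(\epsilon^\kappa)$ for $u\in J$ and bounded $w$. In the coordinates $(u,w)$, define

$$\tilde m(u,w)=F(u-\epsilon w,0)+w\,(\partial_\xi F)(u-\epsilon w,0).$$

Then $\tilde m\in\mathcal M_{\tilde{\boldsymbol\beta}}$, where $\tilde{\boldsymbol\beta}$ is the unit vector along $\boldsymbol\beta_0-\epsilon\mathbf v$. Taylor's formula on the segment from $(u-\epsilon w,0)$ to $(u,w)$ gives $|F-\tilde m|\le C\epsilon^\kappa$ on $\Omega$. Both $m$ and $\tilde m$ are jointly smooth in $(\mathbf x,\epsilon)$ and equal $m_0$ at $\epsilon=0$. They are thus within $C\epsilon$ of $m_0$ in $\|\cdot\|_\alpha$.

Let $\chi$ be smooth, compactly supported, and equal to one near the closure of $m_0(\Omega)$. Put $G_\lambda(t)=G_0[t+\chi(t)\{L_\lambda(t)-t\}]$, so that $\|G_\lambda-G_0\|_\alpha\le C|\lambda|$. For small $\epsilon$, the points $\theta=(\boldsymbol\beta_0,m,G_\lambda)$ and $\tilde\theta=(\tilde{\boldsymbol\beta},\tilde m,G_{\tilde\lambda})$ lie in $U_\delta$ and have links of the restricted form. Since $q_\theta=G_{\tilde\lambda}(F)$, they satisfy (16). They also have $\tilde\lambda-\lambda\ge\epsilon$.

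*Step 4* Under $f_0$, the Kullback–Leibler divergence between the two sample distributions is $(n/2)E(q_\theta-q_{\tilde\theta})^2\le Cn\epsilon^{2\kappa}$. Take $\epsilon$ to be a small multiple of $n^{-1/(2\kappa)}$, or of $n^{-1/2}$ in Step 1. By Pinsker's inequality the total variation distance is then at most $1/2$. The triangle inequality gives, for any estimator,

$$E_{\theta,f_0}\,d(\check{\boldsymbol\beta},\boldsymbol\beta)+E_{\tilde\theta,f_0}\,d(\check{\boldsymbol\beta},\tilde{\boldsymbol\beta})\ge\tfrac12d(\boldsymbol\beta,\tilde{\boldsymbol\beta})\ge c\epsilon.$$

The same argument applies to $\lambda$. □

**Proof of Theorem 3** We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, a $\|\cdot\|_j$-ball on a bounded convex subset of $R^p$ has $\eta$-entropy at most $C\eta^{-p/j}$ in the uniform norm. By their Theorem 2.14.2, for a class of functions bounded by one, $E\sup|\sqrt n(P_n-P)|$ is at most a constant times $\int_0^1\{1+\log N_{[\,]}(\eta,L_2(P))\}^{1/2}d\eta$.

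All surfaces $q_\theta$ lie in a fixed $\|\cdot\|_\alpha$-ball. If $\|\phi-\phi_1\|_\infty\le\eta$, $\|\phi_1\|_\infty\le1$ and $\|q-q_1\|_\infty\le\eta^2$, then

$$|\phi\,\psi_\tau(y-q)-\phi_1\psi_\tau(y-q_1)|\le\eta+I\{|y-q_1|\le\eta^2\}.$$

By (C2) the right side has $L_2(P)$ norm at most $C\eta$. The functions in (10) thus have bracketing entropy at most $C(\eta^{-p/s}+\eta^{-2p/\alpha})$, and both exponents are less than two. Writing $\bar S$ for the population version of $S_n$, we get $E\max_{\Theta_n^*}|S_n-\bar S|\le Cn^{-1/2}$, uniformly in the true $(\theta,f)$.

For $\tilde\theta\in\Theta$ and $D=q_{\tilde\theta}-q_\theta$,

$$\bar S(\tilde\theta)=\sup_{\|\phi\|_s\le1}\Big|\int_\Omega\phi(\mathbf x)\int_0^{D(\mathbf x)}f(\mathbf x,t)\,dt\,d\mathbf x\Big|.$$

Some member of $\Theta_n^*$ has $\bar S\le Cn^{-1/2}$, so $E\bar S(\widehat\theta)\le Cn^{-1/2}$.

Since $D$ is bounded, (C2) implies $D\int_0^Df\,dt\ge cD^2$. The test function $D/C$ therefore gives $\int D^2\le C\bar S(\tilde\theta)$. The test functions $\phi/\{Cf(\cdot,0)\}$ and the last part of (C2) then give

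$$\|D\|_*:=\sup_{\|\phi\|_s\le1}\Big|\int_\Omega\phi D\Big|\le C\bar S(\tilde\theta)+C\int_\Omega D^2\le C\bar S(\tilde\theta).$$

Hence $E\|q_{\widehat\theta}-q_\theta\|_*\le Cn^{-1/2}$. The theorem follows from Proposition 1 below and Jensen's inequality. □

**Proposition 1** *Let $\theta_0$ be as in Theorem 3. There are $\delta,C>0$ such that*

$$d(\boldsymbol\beta,\tilde{\boldsymbol\beta})^j\le C\|q_{\tilde\theta}-q_\theta\|_*$$

*for all $\theta\in U_\delta$ and $\tilde\theta\in\Theta$, in each of the following cases:*

(a) *$j=\kappa<\infty$;*

(b) *$j=1$ and $\tilde G=G$;*

(c) *$j=1$, both points lie in $\Theta_{\rm BC}$, and the exponent of $\theta$ satisfies $|\lambda|\ge1/M$.*

**Proof** If the claim fails, there are sequences $\theta_k\in U_{1/k}$ and $\tilde\theta_k$ with $d_k=d(\boldsymbol\beta_k,\tilde{\boldsymbol\beta}_k)>0$ and

$$\Delta_k=\|q_{\tilde\theta_k}-q_{\theta_k}\|_*=o(d_k^j).$$

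We suppress $k$ and pass to subsequences freely.

*Step 1* By the Arzelà–Ascoli theorem we may assume that $\tilde{\boldsymbol\beta}$ converges, and that $m,\tilde m,G,\tilde G$ converge together with their first $\alpha-1$ derivatives, uniformly on bounded sets. The limit of $m$ is $m_0$, and the limit of $\tilde m$ has vanishing second derivatives orthogonal to the limit of $\tilde{\boldsymbol\beta}$. Since $\Delta\to0$, the two limiting quantile surfaces agree. As $m_0$ is not ambiguous, $d_k\to0$.

After a change of sign, $\tilde{\boldsymbol\beta}$ is proportional to $\boldsymbol\beta-\epsilon\mathbf v$, where $\mathbf v\perp\boldsymbol\beta$ is a unit vector and $\epsilon/d_k\to1$. Thus $\Delta=o(\epsilon^j)$. Complete $\boldsymbol\beta,\mathbf v$ to a convergent sequence of orthonormal bases, with coordinates $(u,w,z_3,\dots,z_p)$, and write

$$m=a(u)+b_2(u)w+\sum_{i\ge3}b_i(u)z_i.$$

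Bars denote limits. The directions $\partial_\xi=\partial_w+\epsilon\partial_u$ and $\partial_{z_i}$ are orthogonal to $\tilde{\boldsymbol\beta}$.

*Step 2* For a sequence of functions $F$ on an open set, write $F\prec\Delta$ *at order $l$* if $|\int F\phi|\le C\Delta\|\phi\|_l$ for all compactly supported $\phi$. We use the following rules.

- Differentiation preserves the relation and raises the order by one.
- Multiplication by functions bounded in $\|\cdot\|_l$ preserves it. So does a change of variables that is bounded, together with its inverse, in $\|\cdot\|_{l+1}$.
- If $F\prec\Delta$ and $i\le j$, then $F/\epsilon^i\to0$ as a distribution.

Every order below is at most $s+6\le\alpha-3$, and every multiplier is bounded in $\|\cdot\|_{\alpha-3}$.

Put $m^\circ=G^{-1}(q_{\tilde\theta})$ and $D=m^\circ-m$. Then

$$D=(q_{\tilde\theta}-q_\theta)\int_0^1(G^{-1})'\{q_\theta+y(q_{\tilde\theta}-q_\theta)\}\,dy,$$

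so $D\prec\Delta$ at order $s$. With $\Lambda=\tilde G^{-1}\circ G$ we have $\|h\|_{\alpha-2}\le C$ and $\Lambda(m^\circ)=\tilde m$. Hence $m^\circ$ satisfies (4). Subtracting this equation, the left side of (4) for $m$ equals

$$-\partial_\xi\partial_\zeta D-h(m)\{\partial_\xi D\,\partial_\zeta m^\circ+\partial_\xi m\,\partial_\zeta D\}-D\,\partial_\xi m^\circ\,\partial_\zeta m^\circ\int_0^1h'(m+yD)\,dy,$$

for any two directions orthogonal to $\tilde{\boldsymbol\beta}$. Using the directions of Step 1, we obtain at order $s+2$, for $i\ge3$,

$$h(m)b_i^2\prec\Delta,\qquad \epsilon b_i'+h(m)(\partial_\xi m)b_i\prec\Delta, \tag{19}$$

$$\partial_\xi^2m+h(m)(\partial_\xi m)^2\prec\Delta,\qquad\text{where }\partial_\xi^2m=2\epsilon b_2'+\epsilon^2m_{uu}. \tag{20}$$

*Step 3* Eliminating $h$ from (19) gives $\epsilon b_ib_i'\prec\Delta$. Thus $\bar b_i\bar b_i'=0$, and $\bar b_i$ is constant for $i\ge3$. By (C3), $\bar b_2$ is not constant.

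In case (b) we have $h=0$, so (20) gives $\bar b_2'=0$. This contradiction proves (b).

In the other cases, multiply (20) by $b_i^2$ and use the first relation in (19). This gives $\bar b_i^2\bar b_2'=0$, so $\bar b_i=0$ for $i\ge3$.

*Step 4* Fix any point of $\Omega$ at which $\bar b_2\ne0$. Near it, use the coordinates $(u,t,\mathbf z)$ with $t=m$. The inverse map is

$$w=A(u,\mathbf z)+tB(u),\qquad B=1/b_2,\qquad A=-\Big(a+\sum_{i\ge3}b_iz_i\Big)\Big/b_2.$$

For large $k$ it is defined on a fixed small box $Q$ around the limiting coordinates of the point. On $Q$, the functions $A$ and $B$ are bounded in $\|\cdot\|_{\alpha-1}$ and converge in $\|\cdot\|_{\alpha-2}$. Their limits $\bar A,\bar B$ depend on $u$ alone.

Formulas (5)–(7) apply with $\mathbf z$ as a parameter. By (6) and (20),

$$N-h(t)\prec\Delta\quad\text{on }Q. \tag{21}$$

Hence $P=(1-\mu t)^3\partial_uN\prec\Delta$ at order $s+3$. By (7), $P$ is a quadratic polynomial in $t$ with coefficients

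$$R_0,\qquad R_1-2\mu R_0,\qquad R_2-\mu R_1+\mu^2R_0.$$

Each coefficient is a combination of $P$, $\partial_tP$ and $\partial_t^2P$, with multipliers that are polynomials in $t$. Therefore

$$R_0,\ R_1,\ R_2\prec\Delta\quad\text{at order }s+5. \tag{22}$$

By (5) we also have $\sigma/\epsilon\to\bar B$, $\mu/\epsilon\to\bar B'$ and $\nu/\epsilon^2\to\bar B\bar A''$, uniformly on $Q$ together with two derivatives.

*Step 5* Since $R_0/\epsilon\to2\bar B''$, (22) shows that $1/\bar b_2$ is affine on each component of $\{\bar b_2\ne0\}$. Take a component on which $\bar b_2$ is not constant. There $\bar b_2=c^*/r$, with $c^*\ne0$ and $r=u-u_0$. This is bounded away from zero, so the component is all of $I_{\boldsymbol\beta_0}$. As $\bar b_2$ is bounded, $u_0\notin\overline{I_{\boldsymbol\beta_0}}$. Thus $m_0$ has the form (8), which proves (a) for $\kappa=1$.

Step 4 now applies at every point of $\Omega$, with $\bar B=r/c^*$ and $\bar B\bar A''=-K/(c^*)^2$, where $K=r(r\bar a)''$.

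Consider case (c). The chosen point is not a critical point of $m_0$. For small $Q$, the range of $t$ therefore lies in a compact subset of the interior of $m_0(\Omega)$. Since $q_{\tilde\theta}-q_\theta\to0$ uniformly, for large $k$ these values satisfy $t\in m(\Omega)$ and $G(t)\in q_{\tilde\theta}(\Omega)$. Hence (11) applies, and $(1+\lambda t)h(t)$ is constant on $Q$. By (21), $\partial_t\{(1+\lambda t)N\}\prec\Delta$. Dividing by $\epsilon$ gives $2\bar\lambda\bar B'=0$ in the limit. This is impossible because $|\bar\lambda|\ge1/M$, and (c) follows.

Suppose that $j\ge3$. By (22), at order $s+6$,

$$\sigma\nu''+(\mu+2\sigma')\nu'=\sigma R_0'+(\mu+2\sigma')R_0-2R_1\prec\Delta.$$

Dividing by $\epsilon^3$ gives $rK''+3K'=0$ on $I_{\boldsymbol\beta_0}$. Hence $K=c_2+2c_3/r^2$ for some constants, and two integrations give (9). This proves (a) for $\kappa=3$.

Finally, suppose that $j=5$. By (22),

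$$\frac{R_2}{\epsilon^5}=2\,\frac{\sigma}{\epsilon}\Big(\frac{\mu'}{\epsilon^2}\Big)^2\to0$$

as a distribution. The factor $\sigma/\epsilon$ has constant sign and is bounded away from zero on $Q$. Testing against nonnegative functions shows that $\mu'/\epsilon^2\to0$ locally in $L_2$. Consequently $\nu'/\epsilon^2=(R_0-2\mu')/\epsilon^2\to0$ as a distribution. Thus $K'=0$, so $c_3=0$. This contradicts $\kappa=5$ and completes the proof. □
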